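\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\P{\mathbf{P}}
\def\G{\mathbf{G}}
\def\K{\mathbf{K}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\B{\mathbf{B}}
\def\A{\mathbf{A}}
\def\lm{\lambda_{\min}}
\def\vol{\mathrm{vol}}

\title{\bf A short convergence proof for inner approximations of polynomial matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion and Lasserre approximate the robust minimum eigenvalue of a polynomial matrix from below by polynomials computed with semidefinite programming. They prove that these polynomials converge in $L_1$ norm, and that their running maxima converge almost uniformly. The hard part of that result is Putinar's Positivstellensatz, which their proof quotes. We give a complete proof, about a page and a half long, which quotes only the Weierstrass approximation theorem. It rests on a one-line inequality: a polynomial can be set equal to its best certified lower bound without making the constraints inconsistent. Doing this for a given polynomial, and then for each coordinate, produces a feasible point at which the bound is attained.
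\end{abstract}

\begin{center}
\small{\bf Keywords}: polynomial matrix inequality, sums of squares, quadratic module, Positivstellensatz.
\end{center}

\section{Introduction}

Robust stability of a linear system can be expressed by a polynomial matrix inequality (PMI) $P(x,u)\succeq0$, which the design variables $x$ must satisfy for all values of an uncertain parameter $u$. A design is admissible when $\lm(x)\geq0$, where $\lm(x)$ is the least eigenvalue of $P(x,u)$ in the worst case over $u$. Every polynomial $g\leq\lm$ therefore gives a set $\{g\geq0\}$ of admissible designs. Henrion and Lasserre \cite{hl} compute such polynomials from sum of squares (SOS) certificates of increasing degree, and their main theorem says that these polynomials converge to $\lm$. See \cite{l10} for an earlier result of this kind in parametric optimization, and \cite{l15} for an extension to other sets defined with quantifiers.

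The proof in \cite{hl} approximates $\lm$ by a polynomial and then obtains a certificate from Putinar's Positivstellensatz \cite{p93}. The difficulty lies in this second step. It cannot be bypassed, because convergence of the hierarchy in turn implies the Positivstellensatz (see \S\ref{examples}). A self-contained proof must therefore include a proof of Putinar's theorem. The known ones use separation and the spectral theorem \cite{p93}, semiorderings \cite{j01,m08}, pure states and the Krein--Milman theorem \cite{bss}, or P\'olya's theorem and a penalty function \cite{s05,a13}. The sharp degree bounds of \cite{b26,zg26} give more information, by much longer arguments.

The simplest proof known to us, and the closest to ours, is Marshall's \cite[\S\S5.3--5.4]{m08}. It has two stages. The first enlarges a quadratic module to a maximal one by Zorn's lemma, proves that a maximal module is a semiordering, and proves that an Archimedean semiordering determines a point. For a positive polynomial $f$, this gives an SOS $s$ such that $sf-1$ has a certificate. The second stage removes $s$, by repeatedly improving a lower bound on $f$ through multiplication by a square $(k-s)^2$.

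In this paper we show that the first stage can be deleted. Our inequality (\ref{key}) is a variant of Marshall's second-stage computation. What we add, and have not found elsewhere, is the following:
\begin{enumerate}
\item At the {\it best} certified lower bound, the computation works for an {\it arbitrary} multiplier in place of the SOS $s$. It can therefore be used to impose equations.
\item Imposing one equation for each coordinate produces the required point directly, in finitely many steps.
\end{enumerate}
No maximal module, semiordering, separation theorem or representing measure is needed. We keep the Weierstrass step of \cite{hl}. We do not need its optimization problem over measures or its semidefinite duality, and a textbook use of Markov's inequality replaces dominated convergence and Egorov's theorem.

Section \ref{problem} fixes the notation. Section \ref{hierarchy} states two lemmas and the theorem, followed by complements and examples. The proofs are in the Appendix, where \S\S\ref{proof-bound}--\ref{proof-main} contain the entire proof of the theorem.

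\section{Problem statement}\label{problem}

The setting is that of \cite{hl}. Let $P(x,u)$ be a symmetric $m\times m$ matrix of real polynomials in $x\in\R^n$ and $u\in\R^p$, and let
\[
\U=\{u: a_i(u)\geq0,\ i=1,\ldots,n_a\},\qquad
\B=\{x: b_j(x)\geq0,\ j=1,\ldots,n_b\}
\]
be nonempty sets defined by polynomials. One of the $a_i$ is $R^2-u^Tu$ and one of the $b_j$ is $R^2-x^Tx$, so both sets are compact. Put $a_0=1$ and
\[
\theta=1-v^Tv,\qquad \V=\{v\in\R^m:\theta(v)=0\},\qquad \K=\B\times\U\times\V.
\]
We write $z=(x,u,v)\in\R^N$ and $F(z)=v^TP(x,u)v$. The function to be approximated is
\[
\lm(x)=\min_{(u,v)\in\U\times\V}F(x,u,v),\qquad x\in\B.
\]
It is continuous because $F$ is uniformly continuous on $\K$. The PMI set is $\P=\{x\in\B:\lm(x)\geq0\}$. Lebesgue measure is denoted by $\vol$, the norm of $L_1(\B)$ by $\|\cdot\|_1$, and the space of polynomials in $x$ of degree at most $2d$ by $\R[x]_{2d}$.

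\section{The hierarchy and its convergence}\label{hierarchy}

\subsection{SOS problems}

Let $Q$ be the set of polynomials
\begin{equation}\label{cert}
r\,\theta+\sum_{i=0}^{n_a}s_i\,a_i+\sum_{j=1}^{n_b}t_j\,b_j,
\end{equation}
where $r\in\R[z]$ is arbitrary and $s_i,t_j\in\R[z]$ are SOS. Every element of $Q$ is nonnegative on $\K$.

Fix $d_0$ with $2d_0\geq\max_{i,j}(2+\deg P,\deg a_i,\deg b_j)$. For $d\geq d_0$, let $Q_d\subset Q$ be obtained by bounding the degrees of $r,s_i,t_j$. The {\it standard} bounds ask that each term of (\ref{cert}) have degree at most $2d$. As in \cite{hl}, any larger bounds are also allowed. The convergence proof uses only that each element of $Q$ lies in $Q_d$ for all large $d$.

The semidefinite program of order $d$ is
\begin{equation}\label{sdp}
\rho_d=\inf\left\{\int_\B(\lm-g)\,dx\ :\ g\in\R[x]_{2d},\ F-g\in Q_d\right\}.
\end{equation}
In other words, one maximizes $\int_\B g\,dx$.\footnote{The display in the arXiv version of \cite{hl} reads ``min'' here. Lemma 1 and the proofs in that paper show that maximization is meant.} A feasible $g$ satisfies $g\leq\lm$ on $\B$, so its cost in (\ref{sdp}) is $\|\lm-g\|_1$.

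\subsection{Fixing the value of a polynomial}

A {\it quadratic module} is a set $M\subset\R[z]$ which contains $1$ and is closed under addition and under multiplication by squares. It is {\it proper} if $-1\notin M$, or equivalently if it contains no negative constant. The set $Q$ is a quadratic module, and it is proper because $\K$ is nonempty. If $M$ is a quadratic module, then so is $M+h\,\R[z]$ for every polynomial $h$.

The first lemma is the well-known Archimedean property of $Q$, see e.g. \cite[\S5.2]{m08}.

\begin{lemma}\label{bound}
For every $f\in\R[z]$ there is a constant $C\geq1$ with $C\pm f\in Q$.
\end{lemma}

The second lemma is the heart of the argument.

\begin{lemma}\label{fix}
Let $M\supset Q$ be a proper quadratic module and let $f\in\R[z]$. Then
\[
c=\sup\{\gamma\in\R: f-\gamma\in M\}
\]
is finite, and the quadratic module $M+(f-c)\,\R[z]$ is proper.
\end{lemma}

They are proved in \S\ref{proof-bound} and \S\ref{proof-fix}.

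\subsection{Convergence}

The following statement contains \cite[Theorem 1]{hl}.

\begin{theorem}\label{main}
We have $\rho_d\to0$. For $d\geq d_0$, let $g_d$ be an optimal solution of (\ref{sdp}), or more generally a feasible solution such that $\|\lm-g_d\|_1-\rho_d\to0$. Put $\bar g_d=\max_{d_0\leq k\leq d}g_k$. Then, on $\B$:

{\rm(a)} $g_d$ tends to $\lm$ in $L_1$ norm and in measure;

{\rm(b)} $\bar g_d$ is nondecreasing in $d$ and tends to $\lm$ almost everywhere, almost uniformly and in measure.
\end{theorem}

Here ``almost uniformly'' means uniformly outside a set of arbitrarily small volume. The proof is in \S\ref{proof-main}.

\subsection{Inner approximations and optimal solutions}

We record two complements. Neither is used in the proof of Theorem \ref{main}.

\begin{corollary}\label{inner}
With $g_d$ as in Theorem \ref{main}, the sets $\G_d=\{x\in\B:g_d(x)\geq0\}$ lie in $\P$, and
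\[
\limsup_{d\to\infty}\vol(\P\setminus\G_d)\leq\vol\{x\in\B:\lm(x)=0\}.
\]
The same holds for the nested sets $\{x\in\B:\bar g_d(x)\geq0\}$.
\end{corollary}

See \S\ref{proof-inner} for the proof. The volumes thus converge when the zero set of $\lm$ is null, which is the hypothesis of \cite[Theorem 3]{l15}.

Existence of optimal solutions is proved in \cite[Lemma 1]{hl} by duality, for the standard degree bounds and using that $\B\times\U$ has interior points. More general attainment results are in \cite{hms}. For completeness, \S\ref{proof-exist} gives a direct proof by the usual closedness argument for truncated modules, cf. \cite[\S4.1]{m08}.

\begin{lemma}\label{exist}
Problem (\ref{sdp}) is feasible for every $d\geq d_0$. If $\B\times\U$ has nonempty interior and the degree bounds are standard, it has an optimal solution.
\end{lemma}

\subsection{Examples}\label{examples}

{\it Convergence implies Putinar's theorem.} Take $m=1$, $\B=[-R,R]$ and $P=f(u)$ with $f>0$ on $\U$. Then $\lm$ is a positive constant. Since $\rho_d\to0$, some feasible $g$ is positive at some $x_0\in\B$. Substituting $x=x_0$ and $v=1$ in its certificate gives $f=\sum_{i=0}^{n_a}\sigma_ia_i$ with SOS polynomials $\sigma_i\in\R[u]$.

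\medskip\noindent
{\it Lemma \ref{exist} needs interior points.} Take $m=n=p=1$, $P=u$, $a_1=-u^2$, $a_2=1-u^2$ and $b_1=1-x^2$, so that $\lm=0$. For $\varepsilon>0$ we have
\[
F+\varepsilon=-u\,\theta+\frac{(u+2\varepsilon)^2+a_1}{4\varepsilon}.
\]
Hence $\rho_d=0$, and only $g=0$ could be optimal. At $x=0$, $v=1$ its certificate would read $u=\sigma_0-\sigma_1u^2+\sigma_2(1-u^2)$ with SOS $\sigma_i$. Then $\sigma_0$ and $\sigma_2$ vanish at $0$, so $u^2$ divides the right-hand side, which is impossible. This is why Theorem \ref{main} also allows nearly optimal solutions.

\medskip\noindent
{\it The zero set in Corollary \ref{inner} matters.} Take $P=\mathrm{diag}(0,1-x^2)$ and $\B=[-2,2]$. A polynomial $g\leq\lm=\min(0,1-x^2)$ is nonzero and nonpositive on $\B$. So $\G_d$ is finite, whereas $\P=[-1,1]$. The volume convergence in \cite[Corollary 1]{hl} should therefore be read with the hypothesis of \cite{l15}.

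\section{Conclusion}

Convergence of the Henrion--Lasserre hierarchy follows from Weierstrass approximation and $N+1$ applications of one inequality. Lemma \ref{fix} and Step 1 of \S\ref{proof-main} apply unchanged to any proper Archimedean quadratic module of a polynomial ring, so they can replace the appeal to Putinar's theorem for other SOS hierarchies as well. Like the original proof, the argument gives no rate of convergence.

\section{Appendix}

For a quadratic module $M$, write $f\leq_M g$ when $g-f\in M$. This relation is transitive. Such inequalities can be added, and they can be multiplied by squares, in particular by nonnegative constants.

\subsection{Proof of Lemma \ref{bound}}\label{proof-bound}

\begin{proof}
Let $C_0=2R^2+1$. Adding $\theta$ and the two ball constraints gives $C_0-z^Tz\in Q$, so $z_k^2\leq_Q C_0$ for each $k$. Hence $(z_kw)^2\leq_Q C_0w^2$ for every monomial $w$, and by induction $w^2\leq_Q C_0^{\deg w}$. Since $(1\mp w)^2\in Q$,
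\[
\pm2w\ \leq_Q\ 1+w^2\ \leq_Q\ 1+C_0^{\deg w}.
\]
Both $f$ and $-f$ are nonnegative combinations of signed monomials, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{fix}}\label{proof-fix}

\begin{proof}
By Lemma \ref{bound}, $-C\leq_M f\leq_M C$ for some $C$. If $\gamma\leq_M f$, then $C-\gamma\in M$, and so $\gamma\leq C$ because $M$ is proper. Thus $c$ is finite. By its definition, $h=f-c$ satisfies
\begin{equation}\label{cut}
h+\varepsilon\in M\quad\mbox{and}\quad h-\varepsilon\notin M\qquad\mbox{for all }\varepsilon>0.
\end{equation}
Suppose that $-1\in M+h\,\R[z]$, that is, $hq\leq_M-1$ for some polynomial $q$. Let $D\geq1$ be the sum of the constants that Lemma \ref{bound} gives for $1+hq^2$, $2q$ and $q^2$. For every $0<\tau\leq1$,
\begin{equation}\label{key}
\begin{aligned}
0\ \leq_M\ (1+\tau q)^2(h+\tau^2)
&\ =\ h+2\tau\,hq+\tau^2\,(1+hq^2+2\tau q+\tau^2q^2)\\
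&\ \leq_M\ h-2\tau+D\tau^2.
\end{aligned}
\end{equation}
Taking $\tau=1/D$ gives $h-1/D\in M$, which contradicts (\ref{cut}).
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proof-main}

\begin{proof}
{\it Step 1: a polynomial $f$ which is positive on $\K$ lies in $Q$.}
Starting from $Q$, apply Lemma \ref{fix} to $f,z_1,\ldots,z_N$ in turn, each time with the module just obtained. This gives a proper quadratic module
\[
M=Q+(f-c)\,\R[z]+\sum_{k=1}^N(z_k-\xi_k)\,\R[z],
\]
where $c=\sup\{\gamma:f-\gamma\in Q\}$ and $\xi\in\R^N$.

Let $q\in M$. The polynomial $q(\xi)-q$ vanishes at $\xi$, so it lies in $\sum_k(z_k-\xi_k)\R[z]\subset M$. Adding $q$ shows that the constant $q(\xi)$ lies in $M$, and therefore $q(\xi)\geq0$. The choices $q=a_i,\ b_j,\ \pm\theta$ show that $\xi\in\K$. The choice $q=c-f$ then gives $c\geq f(\xi)>0$. So $f-\gamma\in Q$ for some $\gamma>0$, and $f\in Q$.

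\medskip\noindent
{\it Step 2: proof of (a).}
Let $\varepsilon>0$. By the Weierstrass theorem, a continuous function on a compact subset of $\R^n$ is a uniform limit of polynomials. Applied to $\lm-\varepsilon/2$, it gives $g\in\R[x]$ with $\lm-\varepsilon<g<\lm$ on $\B$. Then $F-g>0$ on $\K$, so $F-g\in Q$ by Step 1. For all large $d$, the polynomial $g$ is thus feasible in (\ref{sdp}), and $0\leq\rho_d\leq\varepsilon\,\vol\,\B$. Hence $\rho_d\to0$, and so $\|\lm-g_d\|_1\to0$. Convergence in measure follows from Markov's inequality
\begin{equation}\label{markov}
\vol\{x\in\B:\lm(x)-g_d(x)\geq\varepsilon\}\ \leq\ \|\lm-g_d\|_1/\varepsilon.
\end{equation}

\medskip\noindent
{\it Step 3: proof of (b).}
We have $g_d\leq\bar g_d\leq\bar g_{d+1}\leq\lm$, which gives monotonicity and convergence in measure. For $k\geq1$, choose $d_k$ with $\|\lm-g_{d_k}\|_1\leq4^{-k}$. By (\ref{markov}), the set
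\[
\A_\ell=\bigcup_{k>\ell}\{x\in\B:\lm(x)-g_{d_k}(x)\geq2^{-k}\}
\]
has volume at most $2^{-\ell}$. On $\B\setminus\A_\ell$ we have $0\leq\lm-\bar g_d<2^{-k}$ whenever $k>\ell$ and $d\geq d_k$. The convergence is therefore uniform outside each $\A_\ell$, and pointwise outside the null set $\bigcap_\ell\A_\ell$.
\end{proof}

\subsection{Proof of Corollary \ref{inner}}\label{proof-inner}

\begin{proof}
The inclusions follow from $g_d\leq\bar g_d\leq\lm$. For $\varepsilon>0$, a point of $\P\setminus\G_d$ satisfies $0\leq\lm<\varepsilon$ or $\lm-g_d\geq\varepsilon$. Apply (\ref{markov}), let $d\to\infty$, and then let $\varepsilon\to0$. The sets defined by $\bar g_d$ contain $\G_d$, so they obey the same bound.
\end{proof}

\subsection{Proof of Lemma \ref{exist}}\label{proof-exist}

\begin{proof}
The induction in \S\ref{proof-bound} gives $C_0^{\deg w}-w^2\in Q_d$ for monomials $w$ of degree at most $d$. Each monomial of $F$ is a product $ww'$ of two of these, and $(w\pm w')^2\in Q_d$. Hence $F+C\in Q_d$ for some constant $C$, and (\ref{sdp}) is feasible.

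Now assume that the interior $\Omega$ of $\B\times\U$ is nonempty and that the bounds are standard. Call a polynomial {\it reduced} if it has the form $\alpha+\beta v_m$ with $\alpha,\beta$ free of $v_m$. Division in the variable $v_m$ writes any polynomial of degree $k$ as $r\theta$ plus a reduced polynomial, both of degree at most $k$. A reduced polynomial which vanishes on $\Omega\times\V$ is zero. Indeed, on the open set where $(x,u)\in\Omega$ and $v_1^2+\cdots+v_{m-1}^2<1$, it vanishes for two distinct values of $v_m$, so $\alpha=\beta=0$ there.

Let $\mu$ be the product of Lebesgue measure on $\B\times\U$ and the uniform probability measure on $\V$. Let $e$ range over the nonzero polynomials among $a_0,\ldots,a_{n_a},b_1,\ldots,b_{n_b}$. If $q\neq0$ is reduced, then so is $eq\neq0$. Hence $q\mapsto\int eq^2d\mu$ is positive definite on reduced polynomials.

Take a minimizing sequence $(g^{(k)})$ for (\ref{sdp}). It is bounded for $\|\cdot\|_1$, which is a norm on $\R[x]_{2d}$. On $\K$ we can write $F-g^{(k)}=\sum_e s_e^{(k)}e$, where each $s_e^{(k)}$ is a sum of squares of reduced polynomials of the permitted degree. Integrating shows that the nonnegative numbers $\int s_e^{(k)}e\,d\mu$ are bounded. In bases that are orthonormal for the forms above, these numbers are the traces of positive semidefinite Gram matrices of the $s_e^{(k)}$.

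Along a subsequence, then, $g^{(k)}\to g$ and $s_e^{(k)}\to s_e$, with each $s_e$ an SOS of the permitted degree. The polynomial $F-g-\sum_es_ee$ has degree at most $2d$ and vanishes on $\K$, so it equals $r\theta$ with $\deg r\leq2d-2$. Thus $g$ is feasible, and its cost is $\rho_d$.
\end{proof}

\end{document}
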